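\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step (#1):} \emph{#2}}

\title[A sharp time threshold for one actuator]{A sharp time threshold for robust approximate controllability of a non-autonomous wave equation by one actuator}
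\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns approximate controllability of the position for the equation $y_{tt}=y_{\xi\xi}+b(t)y_\xi+\mathrm{B}u$ on the circle of length $2\pi$, which Arora, Singh, Mohan and Dabas treat for control operators with dense range. First, we prove a lower bound. If $T<2\pi$, every continuous real drift $b$ is a uniform limit of smooth drifts for which no single actuator gives approximate controllability, even with the help of a spatially constant force. The closure of these drifts in $C^k$ consists of the drifts whose odd derivatives of order at most $k$ vanish at $T$. Next, we show that the time $2\pi$ is sharp. If $T\ge2\pi$, every actuator with nonzero Fourier coefficients works on an open set of continuous drifts. This set is dense among the drifts of one sign, and among all continuous drifts if $T\ge3\pi$. Finally, for systems with bounded non-instantaneous impulses, a bounded nonlinearity and local initial conditions, the same threshold applies to the time left after the last impulse.
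\end{abstract}

\maketitle

\section{Introduction}

A control system is approximately controllable if it can be steered arbitrarily close to every target. Most theorems of this kind for semilinear equations assume that the linear part already has the property. Their scope therefore depends on how many actuators and how much time the linear part needs, and on whether the answer survives a small error in the coefficients.

For non-autonomous second order equations, such theorems were obtained in \cite{MVM,KVK}. Arora, Singh, Mohan and Dabas \cite{ASMD} allowed non-instantaneous impulses, delay and nonlocal conditions in Banach spaces. Their application is the periodic wave equation with a drift term $b(t)y_\xi$, whose evolution operator comes from the perturbation theory in \cite{H}. They verify linear controllability by assuming that $\B^*$ is injective, which requires infinitely many actuators. However, the integral kernel $1+\xi^2+\zeta^2$ that they suggest for $\B$ has rank two: it supplies one profile $\xi^2$ and a spatially constant force. This raises the question of how far their result extends to control operators of that size.

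For autonomous systems, the number of actuators is governed by spectral multiplicity, see Fattorini \cite{F} and Triggiani \cite{Tr}, and control times are found by nonharmonic Fourier analysis \cite{R,AI}. The closest non-autonomous work that we know is by Avdonin, Belinskiy and Pandolfi \cite{ABP}, who showed that a ring under time dependent tension requires two forces. Recent papers treat point sources on the line \cite{AS}, the rank of optimal actuators in finite dimensions \cite{TZ}, and the failure of observability for a potential depending on both space and time \cite{LLZ}. None of these covers a drift. When $b=0$, the modes $e^{\pm in\xi}$ satisfy the same equation, so one actuator cannot suffice. A nonzero drift removes this symmetry, and one might expect a well chosen actuator to work for all drifts close to, say, $b=1$. We show that this is false at every time below $2\pi$.

We consider the linear system
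\begin{equation}\label{lin}
x''(t)=\mathrm{A}(t)x(t)+\B u(t),\qquad \mathrm{A}(t)=\partial_\xi^2+b(t)\partial_\xi,\qquad t\in[0,T],
\end{equation}
and the impulsive system of \cite{ASMD} built on it:
\begin{equation}\label{imp}
\left\{\begin{aligned}
&x''(t)=\mathrm{A}(t)x(t)+\B u(t)+f(t,x_t),&&t\in(s_i,t_{i+1}],\ 0\le i\le N,\\
&x(t)=\rho_i(t,x(t_i^-)),\quad x'(t)=\rho_i'(t,x(t_i^-)),&&t\in(t_i,s_i],\ 1\le i\le N,\\
&x(0)=\phi(0)+g(x),\quad x'(0)=\eta+h(x),&&x=\phi\ \text{ on }[-q,0).
\end{aligned}\right.
\end{equation}
Here
\begin{itemize}
\item the state space is $\X=L^p(\T;\C)$, with $\T=\R/2\pi\mathbb{Z}$ and $1<p<\infty$,
\item the drift $b$ is real and continuous,
\item $\B$ is bounded from a Hilbert space $\mathbb{U}$ to $\X$, and $u\in L^2(0,T;\mathbb{U})$,
\item $N\ge1$ and $0=s_0<t_1\le s_1<\dots<t_N\le s_N<t_{N+1}=T$,
\item $x_t=x(t+\cdot)$ is the history on $[-q,0]$, and $g,h$ are $\X$-valued functions of the trajectory.
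\end{itemize}
As in \cite{ASMD}, approximate controllability means that the reachable \emph{positions} $x(T)$ are dense in $\X$.

Our main result, Theorem \ref{main}, gives for every $T<2\pi$ a dense subset of $C[0,T]$ consisting of smooth drifts, each of which defeats \emph{all} operators $\B$ with range in a space $\operatorname{span}\{1,\mu\}$, $\mu\in\X$. It also identifies the closure of these drifts in $C^k$. Theorem \ref{sharp} shows that density fails as soon as $T\ge2\pi$. Thus $2\pi$ is the least time in which one actuator can work for a nonempty open set of continuous drifts, even if the actuator may be chosen after the drift is known.

The proof of Theorem \ref{main} first constructs a periodic wave that vanishes at one point throughout $[0,T]$. It then changes the drift slightly so that the wave has only finitely many Fourier modes. Several tools are borrowed. Solving the equation sidewise is classical, see \cite{Z}. The function $\alpha_a$ below is an analogue of Simon's $A$-amplitude \cite{S,AMR}. The use of high derivatives in Lemma \ref{dense} follows the idea of MacLane's universal functions \cite{M}. Recovering a coefficient from a point trace is a standard device in inverse problems \cite{POV}.

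Section \ref{pre} collects the preliminaries. Section \ref{res} treats first \eqref{lin} and then \eqref{imp}. Section \ref{app} applies the results to the kernel suggested in \cite{ASMD}.

\section{Preliminaries}\label{pre}

\subsection{Evolution operator and the dual wave}
Let $\mathrm{C}_0(t)x=\frac12[x(\cdot+t)+x(\cdot-t)]$ and $\mathrm{S}_0(t)=\int_0^t\mathrm{C}_0(s)\,ds$. The operator $\partial_\xi\mathrm{S}_0(t)$ is half a difference of translations, so it is bounded on $\X$. Hence
\[
\cS(t,s)=\mathrm{S}_0(t-s)+\int_s^tb(r)\,\partial_\xi\mathrm{S}_0(t-r)\cS(r,s)\,dr
\]
defines the evolution operator of \eqref{lin}. The same equation with first term $\mathrm{C}_0(t-s)$ defines $\mathcal{C}(t,s)$, and with first term $\partial_\xi\mathrm{S}_0(t-s)$ it gives $\partial_\xi\cS(t,s)$. Thus $\cS(t,s)$ is uniformly bounded from $\X$ to $W^{1,p}(\T)$, and it is Lipschitz in $t$ in the norm of $\mathcal{L}(\X)$. By the Hahn--Banach theorem, \eqref{lin} is approximately controllable if and only if no nonzero $\ell\in\X^*$ annihilates the range of $\cS(T,t)\B$ for all $t\in[0,T]$.

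Throughout, we reverse time and write
\[
a(t)=b(T-t),\qquad \beta(t)=\frac12\int_0^ta(s)\,ds .
\]
Then $\cS(T,T-t)e^{in\xi}=h_n(t)e^{in\xi}$, where
\begin{equation}\label{mode}
h_n''=(-n^2+ina)h_n,\qquad h_n(0)=0,\quad h_n'(0)=1 .
\end{equation}
For $n\ne0$ we have $h_n(t)=n^{-1}\sin nt+i\int_0^t\sin(n(t-s))a(s)h_n(s)\,ds$. Iterating this equation and using \eqref{mode}, we see that $h_n$ depends holomorphically on $a\in C^k([0,T];\C)$ and that
\begin{equation}\label{hn}
\|h_n\|_{C^j}\le C(1+|n|)^{j-1},\qquad 0\le j\le k+2,
\end{equation}
uniformly for $a$ in bounded sets. The \emph{dual wave} $z(t,\xi)=\sum_n\widehat\varphi(n)h_n(t)e^{in\xi}$ solves
\begin{align}
&z_{tt}=z_{\xi\xi}+a(t)z_\xi,\label{wave}\\
&z(0,\cdot)=0,\qquad z_t(0,\cdot)=\varphi.\label{data}
\end{align}
For $\ell\in\X^*$ and $\mu\in\X$, the continuous function $\varphi(\xi)=\ell(\mu(\cdot+\xi))$ satisfies
\begin{equation}\label{dual}
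\widehat\varphi(n)=\widehat\mu(n)\,\ell(e^{in\xi}),\qquad \ell(\cS(T,T-t)\mu)=z(t,0).
\end{equation}
Both identities are clear for trigonometric polynomials $\mu$ and extend by continuity.

\begin{Def}
The drift $b$ is \emph{blocking} if finitely many of the functions $h_n$, $n\neq0$, are linearly dependent on $[0,T]$. A profile $\mu\in\X$ is \emph{full} if $\widehat\mu(n)\ne0$ for all $n\in\mathbb{Z}$.
\end{Def}

\begin{lem}\label{block}
If $b$ is blocking and the range of $\B$ lies in $\operatorname{span}\{1,\mu\}$ for some $\mu\in\X$, then \eqref{lin} is not approximately controllable.
\end{lem}

\begin{proof}
Let $\sum_{n\ne0}c_nh_n=0$ be a nontrivial finite relation. If $\widehat\mu(n)=0$ for some $n\ne0$, take $\ell(x)=\widehat x(n)$. Otherwise take $\ell(x)=\sum_{n\ne0}c_n\widehat x(n)/\widehat\mu(n)$. In both cases $\ell\ne0$, and $\ell$ annihilates $\cS(T,t)1$ and $\cS(T,t)\mu$.
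\end{proof}

\begin{lem}\label{rigid}
Suppose that $a$ is of class $C^j$ and $a^{(j)}(0)\ne0$ for some odd $j$. Let $z$ solve \eqref{wave}--\eqref{data} with $\varphi$ real analytic on $\R$. If $z(t,0)=0$ for all small $t>0$, then $\varphi=0$.
\end{lem}

\begin{proof}
Take $j$ minimal, so that $a=a_e+ct^j+o(t^j)$ with $c\ne0$ and $a_e$ an even polynomial. If $\varphi\ne0$, we may assume that $\varphi(\xi)=\xi^n+O(\xi^{n+1})$. Let $z^e$ be the solution with coefficient $a_e$ and the same data. It is smooth and odd in $t$. Put $z^0(t,\xi)=\frac12\int_{\xi-t}^{\xi+t}y^n\,dy$.

We work on the triangle $t\ge0$, $t+|\xi|\le r$, with $r\to0$. If $w_{tt}-w_{\xi\xi}=G$ with zero data, d'Alembert's formula gives $\sup|w_\xi|\le r\sup|G|$ and $w(r,0)=\frac12\iint G$. It follows that
\[
z^e_\xi=z^0_\xi+O(r^{n+1}),\qquad (z-z^e)_\xi=O(r^{n+j+1}),\qquad z(r,0)=z^0(r,0)+O(r^{n+2}).
\]
The last relation forces $n$ to be odd. For $w=z-z^e$ we have $G=aw_\xi+(a-a_e)z^e_\xi$, and so
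\[
-z^e(r,0)=w(r,0)=\frac{c\,r^{n+j+2}}{2(n+1)}\int_0^1s^j\bigl(1-(1-2s)^{n+1}\bigr)\,ds+o(r^{n+j+2}).
\]
The integral is positive and $n+j+2$ is even. This is impossible for the smooth odd function $z^e(\cdot,0)$.
\end{proof}

\subsection{Sidewise solutions and their kernels}
Let $\cP_m$ be the space of real polynomials having no odd monomial of degree at most $m$. For $a\in\cP_m$, the function $a(|t|)$ belongs to $C^m(\R)$. Given smooth odd functions $v_0,v$ on $\R$, we solve
\[
z_{\xi\xi}=z_{tt}-a(|t|)z_\xi,\qquad z(\cdot,0)=v_0,\quad z_\xi(\cdot,0)=v,
\]
with $\xi$ as the evolution variable. The solution belongs to $C^m(\R^2)$ and is odd in $t$ by uniqueness. For $t\ge0$ it therefore solves \eqref{wave}--\eqref{data} with some $\varphi\in C^{m-1}(\R)$, and $\varphi(0)=v_0'(0)$. We call it the \emph{sidewise solution} with data $(v_0,v)$. The next lemma will let us decide when $\varphi$ is periodic.

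\begin{lem}\label{kernel}
For each real polynomial $a$ there is an entire solution $E_a(t,\xi)$ of \eqref{wave}, real on $\R^2$, with $E_a(0,\xi)=1$ and $E_a(t,t)=e^{-\beta(t)}$. It has the following properties, where $\alpha_a=\partial_tE_a(0,\cdot)$.
\begin{itemize}
\item[(i)] For each compact subset of $\C^2$ there is $r$ such that $E_a$, in the uniform norm on that subset, depends Lipschitz continuously on $a$ on bounded sets for the norm $\sup_{|t|\le r}|a(t)|$, $t\in\C$. The same holds for the derivatives of $E_a$.
\item[(ii)] Let $z\in C^2([0,\infty)\times\R)$ solve \eqref{wave}--\eqref{data} with $z(\cdot,0)=0$. Put $v=z_\xi(\cdot,0)$ and $\Phi(\xi)=\int_0^\xi\varphi$. Then
\[
\Phi(\pm\xi)=\int_0^\xi E_{\pm a}(s,\xi)v(s)\,ds,\qquad \xi\ge0 .
\]
\item[(iii)] For a real polynomial $\sigma$, let $\Xi(s,\xi)=\int_s^{\xi-s}E_{a+\sigma}(s,y)E_a(s,\xi-y)\,dy$. Then, for $\zeta\in\C$,
\[
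\alpha_{a+\sigma}(2\zeta)-\alpha_a(2\zeta)=-\tfrac12E_{a+\sigma}(\zeta,\zeta)E_a(\zeta,\zeta)\sigma(\zeta)-\int_0^\zeta\Xi_{\xi\xi}(s,2\zeta)\sigma(s)\,ds .
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $R$ be the Riemann function, that is, the solution of the Goursat problem
\[
R_{tt}=R_{yy}-aR_y,\qquad R(t,\pm t)=\tfrac12e^{\pm\beta(t)} .
\]
The usual successive approximations in the variables $t\pm y$ converge on every polydisc. Hence $R$ is entire and depends on $a$ as in (i). Differentiation shows that the solution of \eqref{wave}--\eqref{data} is
\begin{equation}\label{riemann}
z(t,\xi)=\int_{-t}^tR(t,y)\varphi(\xi+y)\,dy .
\end{equation}
Set $E_a(t,\xi)=1+\int_{-t}^tR(t,y)\alpha_a(\xi+y)\,dy$. After differentiation, the condition $E_a(t,t)=e^{-\beta(t)}$ becomes
\[
e^{\beta(t)}\alpha_a(2t)+\int_0^{2t}(R_t-R_y)(t,y-t)\alpha_a(y)\,dy=-\tfrac12a(t)e^{-\beta(t)} .
\]
This is a Volterra equation of the second kind with entire data. Its Neumann series gives an entire solution and, with Cauchy's estimates, proves (i).

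For (ii), regard $\widetilde E=E_a\mathbf 1_{\xi>t}$ and $\widetilde z=z\mathbf 1_{\xi>0}$ as distributions in $\xi$ depending on $t\ge0$. Since $2\frac{d}{dt}E_a(t,t)+aE_a(t,t)=0$, the distribution $\widetilde E$ solves \eqref{wave}. Also $\widetilde z_{tt}=\widetilde z_{\xi\xi}+a\widetilde z_\xi-v\delta_0$. With convolution in $\xi$, put
\[
W(t)=\widetilde z_t*\widetilde E-\widetilde z*\widetilde E_t .
\]
Then $W'=-v\widetilde E$ and $W(0)=\Phi\mathbf 1_{\xi>0}$, while $W(t)$ vanishes for $\xi<t$. Integration in $t$ gives the formula for $\Phi(\xi)$. Applying it to $z(t,-\xi)$ gives the formula for $\Phi(-\xi)$.

For (iii), replace $\widetilde z$ by $E_{a+\sigma}\mathbf 1_{\xi>t}$ in the definition of $W$. Now $W'=\sigma\,\Xi_\xi\mathbf 1_{\xi>2t}$ and $W(0)=\int_0^\xi(\alpha_{a+\sigma}-\alpha_a)$ for $\xi>0$, while $W(t)$ vanishes for $\xi<2t$. Thus
\[
\int_0^\xi(\alpha_{a+\sigma}-\alpha_a)=-\int_0^{\xi/2}\Xi_\xi(s,\xi)\sigma(s)\,ds .
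\]
Differentiation and analytic continuation give (iii).
\end{proof}

\subsection{Function spaces and assumptions}
Let $O\subset\C$ be an open disc with real centre $c$, containing $0$. We denote by $\cH(O)$ the real Banach space of functions that are holomorphic in $O$, continuous on $\overline O$ and real on $O\cap\R$, with the supremum norm. We put $\cH^1(O)=\{y:y,y'\in\cH(O)\}$. Real polynomials are dense in both spaces. Write $\zeta^*=2c-\zeta$ and $y^*(\zeta)=y(\zeta^*)$. By the Arzel\`a--Ascoli theorem, operators of integration from $0$ to $\zeta$, or from $0$ to $\zeta^*$, against an entire kernel are compact on $\cH(O)$.

\begin{lem}\label{fred}
Let $c_1,c_2\in\cH(O)$, and suppose that the determinant $c_1c_1^*-c_2c_2^*$ has no zero on $\partial O$. Then every compact perturbation of $y\mapsto c_1y+c_2y^*$ is a Fredholm operator on $\cH(O)$.
\end{lem}

\begin{proof}
The composition of $y\mapsto c_1y+c_2y^*$ with $y\mapsto c_1^*y-c_2y^*$, in either order, is multiplication by the determinant. This multiplication is injective, and its range is defined by finitely many vanishing conditions at the zeros of the determinant.
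\end{proof}

For the system \eqref{imp}, the histories belong to the space $\mathcal D$ of piecewise continuous maps $[-q,0]\to\X$ with the $L^1$ norm. We use the following part of the hypotheses of \cite{ASMD}.

\begin{Ass}\label{ass}
The function $f$ is strongly measurable in $t$, continuous on $\mathcal D$ for almost every $t$, and satisfies $\|f(t,\cdot)\|_\X\le\gamma(t)$ with $\gamma\in L^1$. The impulses $\rho_i$ are continuously differentiable in $t$, and $\rho_i$ and $\rho_i'=\partial_t\rho_i$ are bounded.
\end{Ass}

A mild solution of \eqref{imp} equals $\rho_i(t,x(t_i^-))$ on $(t_i,s_i]$. On $(s_i,t_{i+1}]$ it satisfies
\begin{equation}\label{mild}
x(t)=\mathcal C(t,s_i)\rho_i(s_i,x(t_i^-))+\cS(t,s_i)\rho_i'(s_i,x(t_i^-))+\int_{s_i}^t\cS(t,s)[\B u(s)+f(s,x_s)]\,ds,
\end{equation}
with the initial position and velocity in place of $\rho_0$ and $\rho_0'$.

\section{Approximate Controllability by One Actuator}\label{res}

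\subsection{Linear control problem: the lower bound}

\begin{thm}\label{main}
Let $0<T<2\pi$ and let $k\ge0$ be an integer. The closure in $C^k([0,T];\R)$ of the set of blocking drifts of class $C^\infty$ is
\[
\{b:\ b^{(j)}(T)=0\ \text{ for all odd } j\le k\}.
\]
In particular, every continuous drift is a uniform limit of smooth drifts for which \eqref{lin} is not approximately controllable with any $\B$ whose range lies in a space $\operatorname{span}\{1,\mu\}$, $\mu\in\X$.
\end{thm}

We need two lemmas. In both of them $\pi<T<2\pi$ and $\nu=2\pi-T$. For a real polynomial $a$, define
\begin{gather*}
K_a(s,\xi)=E_a(s,\xi)-E_{-a}(s,2\pi-\xi),\qquad \cK_a\psi(\xi)=\int_0^\nu K_a(s,\xi)\psi(s)\,ds,\\
\cA_a(\xi)=\alpha_a(\xi)-\alpha_{-a}(2\pi-\xi).
\end{gather*}
The function $K_a$ is an entire solution of \eqref{wave}--\eqref{data} with $\varphi=\cA_a$. By Lemma \ref{kernel}(ii), $\cK_a\psi$ measures the failure of periodicity caused by sidewise data $(0,\psi)$ with $\psi$ supported in $(0,\nu)$. The first lemma shows that this quantity can be prescribed approximately, however small $\nu$ is.

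\begin{lem}\label{dense}
Let $a_0\in\cP_m$ have odd degree, and let $\Omega\ni0$ be a disc centred at $\pi$. Let $\theta_0,\dots,\theta_l\in\cH^1(\Omega)$ and $\varepsilon>0$. Then there are $a\in\cP_m$, arbitrarily close to $a_0$ on any given compact subset of $\C$, and real $\psi_i\in C_c^\infty(0,\nu)$ such that $\|\cK_a\psi_i-\theta_i\|_{\cH^1(\Omega)}<\varepsilon$ for all $i$.
\end{lem}

\begin{proof}
We may assume that the $\theta_i$ are polynomials, of degree at most $d$ say. Let $Y_a$ be the closure of $\cK_aC_c^\infty(0,\nu)$ in $\cH^1(\Omega)$.

\step{1}{If $a$ is not even, then $Y_a$ contains all derivatives of $\cA_a$.} Let $\ell\in\cH^1(\Omega)^*$ annihilate $Y_a$. For real $s,y$, put $z(s,y)=\ell(K_a(s,\cdot+y))$. This is a real analytic solution of \eqref{wave}--\eqref{data} with $\varphi(y)=\ell(\cA_a(\cdot+y))$, and $z(s,0)=0$ for $0<s<\nu$. Lemma \ref{rigid} gives $\varphi=0$. Hence $\ell$ annihilates all derivatives of $\cA_a$, and the Hahn--Banach theorem applies.

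\step{2}{Linearization in $a$.} Let $\Omega'$ be the disc concentric with $\Omega$ whose radius is larger by $1$. Let $\Delta$ be a large disc centred at $\pi/2$. We require that $\Delta$ contain $0$ and the given compact set, and that $2\Delta\supset\Omega'$. If $\Delta$ is large enough, Lemma \ref{kernel}(i),(iii) gives, for polynomials $\sigma$ that are small in $\cH(\Delta)$,
\begin{equation}\label{linearize}
\cA_{a_0+\sigma}=\cA_{a_0}+\Lambda\sigma+O\bigl(\|\sigma\|_{\cH(\Delta)}^2\bigr)\quad\text{uniformly on }\Omega'.
\end{equation}
Here, with $\beta$ corresponding to $a_0$ and with entire kernels $\kappa_1,\kappa_2$,
\begin{align*}
(\Lambda\sigma)(2\zeta)={}&-\tfrac12e^{-2\beta(\zeta)}\sigma(\zeta)-\tfrac12e^{2\beta(\pi-\zeta)}\sigma(\pi-\zeta)\\
&+\int_0^\zeta\kappa_1(\zeta,s)\sigma(s)\,ds+\int_0^{\pi-\zeta}\kappa_2(\zeta,s)\sigma(s)\,ds .
\end{align*}
The determinant in Lemma \ref{fred} is $-\frac12\sinh(2\beta(\zeta)+2\beta(\pi-\zeta))$. It is not identically zero, because $\beta$ has positive even degree. We choose the radius of $\Delta$ so that it has no zero on $\partial\Delta$. Then $\Lambda:\cH(\Delta)\to\cH(2\Delta)$ is Fredholm.

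The closure $\overline{\cP_m}$ in $\cH(\Delta)$ is defined by the vanishing of finitely many derivatives at $0$. Hence $\Lambda\overline{\cP_m}$ is closed and has finite codimension, say $r$.

\step{3}{A perturbation that dominates the high derivatives.} For each $n>d$ we can choose real numbers $c_{n,0},\dots,c_{n,r}$ with $\max_i|c_{n,i}|=1$ such that
\[
\vartheta_n(\xi)=n!\sum_{i=0}^rc_{n,i}\frac{(\xi-\pi)^{n+i}}{(n+i)!}
\]
belongs to $\Lambda\overline{\cP_m}$. The norm of $\vartheta_n$ in $\cH(2\Delta)$ grows at most exponentially. By the open mapping theorem there are $C\ge1$ and $\sigma_n\in\cP_m$ with
\[
\|\sigma_n\|_{\cH(\Delta)}\le C^n,\qquad\|\Lambda\sigma_n-\vartheta_n\|_{\cH(2\Delta)}\le2^{-n}.
\]
Put $\varepsilon_n=(2C^2)^{-n}$ and $a_n=a_0+\varepsilon_n\sigma_n$. Then $a_n\to a_0$ in $\cH(\Delta)$, so $a_n$ is not even for large $n$. By \eqref{linearize},
\begin{equation}\label{spike}
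\varepsilon_n^{-1}\cA_{a_n}=\varepsilon_n^{-1}\cA_{a_0}+\vartheta_n+O(2^{-n})\quad\text{uniformly on }\Omega'.
\end{equation}

Pass to a subsequence along which $c_{n,i}\to c_i$, and set $\Theta=\sum_ic_i(\xi-\pi)^{d+i}/(d+i)!$. This polynomial has degree between $d$ and $d+r$. Fix $0\le j\le d+r$, differentiate \eqref{spike} $n-d+j$ times, and divide by $n!$. By Cauchy's estimate with radius $1$, the error term becomes $O(n^{r+1}2^{-n})$ in $\cH^1(\Omega)$. Since $\cA_{a_0}$ is entire, Cauchy's estimate with radius $4C^2$ gives the same bound for the first term on the right. Therefore
\[
\frac{1}{\varepsilon_nn!}\,\cA_{a_n}^{(n-d+j)}\longrightarrow\Theta^{(j)}\quad\text{in }\cH^1(\Omega).
\]
The left side belongs to $Y_{a_n}$ by Step (1). The span of the $\Theta^{(j)}$ contains all polynomials of degree at most $d$. Hence $\operatorname{dist}(\theta_i,Y_{a_n})\to0$ for each $i$, and we take $a=a_n$ with $n$ large.
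\end{proof}

\begin{lem}\label{hidden}
Let $m\ge3$ and let $a_0\in\cP_m$ have odd degree. Then there are $a\in\cP_m$, arbitrarily close to $a_0$ on any given compact subset of $\C$, and a real $\varphi\in C^{m-1}(\T)$ with $\varphi(0)=\widehat\varphi(0)=0$, whose dual wave has the following properties.
\begin{itemize}
\item[(i)] $z(t,0)=0$ for $0\le t\le T$.
\item[(ii)] The function $v=z_\xi(\cdot,0)$ equals $t$ near $0$. All its zeros in $[0,T]$ are simple and lie in $[0,\nu)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $v$ be smooth on $[0,T]$ and equal to $t$ near $0$. Extend it to a smooth odd function on $\R$, and take the sidewise solution with data $(0,v)$. By Lemma \ref{kernel}(ii), for $\nu\le\xi\le T$,
\[
\Phi(\xi)-\Phi(\xi-2\pi)=\Pi_av(\xi):=\int_0^\xi E_a(s,\xi)v(s)\,ds-\int_0^{2\pi-\xi}E_{-a}(s,2\pi-\xi)v(s)\,ds .
\]
Suppose that $\Pi_av=0$ on $[\nu,T]$. Then $\Phi|_{[-T,T]}$ extends to a periodic function of class $C^m$, whose derivative $\varphi$ has mean zero and vanishes at $0$. By finite speed of propagation, the dual wave of $\varphi$ agrees with the sidewise solution for $t\ge0$, $t+|\xi|\le T$. It is therefore enough to find $a$ and $v$ satisfying (ii) with $\Pi_av=0$ on $[\nu,T]$.

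\step{1}{A solution that is positive on $[\nu,T]$.} Fix a smooth $\chi$ that vanishes near $0$ and equals $1$ on $[\nu/2,\infty)$. Let $\Omega$ be a disc centred at $\pi$ with radius greater than $\pi$. For $y\in\cH(\Omega)$, the formula for $\Pi_ay$ makes sense on $\overline\Omega$, and we define
\[
\Gamma_a:\cH(\Omega)\to\cH^1(\Omega),\qquad\Gamma_ay=\Pi_ay-\cK_a((1-\chi)y).
\]
On $[\nu,T]$ we have $\Pi_a(\chi y)=\Gamma_ay$, and $\Pi_a\psi=\cK_a\psi$ for $\psi\in C_c^\infty(0,\nu)$. Up to a compact operator,
\[
(\Gamma_ay)'(\xi)=e^{-\beta(\xi)}y(\xi)+e^{\beta(2\pi-\xi)}y(2\pi-\xi).
\]
The determinant is $-2\sinh(\beta(\xi)+\beta(2\pi-\xi))$. For $a=a_0$ it is not identically zero, and we choose $\Omega$ so that it has no zero on $\partial\Omega$. Then $\Gamma_{a_0}$ is Fredholm by Lemma \ref{fred}.

Let $\theta_1,\dots,\theta_l$ span a complement of its range, so that $(y,c)\mapsto\Gamma_{a_0}y+\sum_{i\ge1}c_i\theta_i$ maps $\cH(\Omega)\times\R^l$ onto $\cH^1(\Omega)$. All operators sufficiently close to this one are onto, with a common bound for the norm of a preimage. Put $\iota(t)=t$ and $\theta_0=\Pi_{a_0}\iota$. Apply Lemma \ref{dense} with $\varepsilon$ small and $a$ close to $a_0$ on a large disc. By Lemma \ref{kernel}(i), the operator
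\[
\mathcal T(y,c)=\Gamma_ay+\sum_{i\ge1}c_i\cK_a\psi_i
\]
is onto, and the equation $\mathcal T(y,c)=\cK_a\psi_0-\Pi_a\iota$ has a solution with $\|y\|_{\cH(\Omega)}<\nu$. Set
\[
v=\iota-\psi_0+\sum_{i\ge1}c_i\psi_i+\chi y .
\]
Then $v=t$ near $0$. On $[\nu,T]$ we have $\Pi_av=0$ and $v=t+y>0$.

\step{2}{Making the zeros simple.} The zeros of $v$ in $(0,T]$ form a compact set $Z\subset(0,\nu)$. Given $s\in Z$, choose $\psi\in C_c^\infty(0,\nu)$ with $\psi(s)=1$ and very small $L^1$ norm. Solve $\mathcal T(\widetilde y,\widetilde c)=-\cK_a\psi$ with $(\widetilde y,\widetilde c)$ small. The function $\psi+\sum\widetilde c_i\psi_i+\chi\widetilde y$ vanishes near $0$ and is nonzero at $s$, and its image under $\Pi_a$ vanishes on $[\nu,T]$.

Finitely many such functions $v_1,\dots,v_J$ have no common zero in an open set $V$ with $Z\subset V\subset(0,\nu)$. By the parametric form of Sard's theorem, for almost every $\lambda\in\R^J$ the function $v+\sum\lambda_jv_j$ has only simple zeros in $V$. For small $\lambda$ it has no other zeros in $(0,T]$.
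\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $b^{(j)}(T)\ne0$ for some odd $j$. Take the profile with $\widehat\mu(n)=2^{-|n|}$. The function $\varphi$ in \eqref{dual} is then analytic for every $\ell$, so Lemma \ref{rigid} shows that this one actuator gives approximate controllability. Thus $b$ is not blocking. This proves one inclusion.

Conversely, let $a\in C^k[0,T]$ satisfy $a^{(j)}(0)=0$ for all odd $j\le k$. Its even extension is of class $C^k$, so $a$ is a $C^k$ limit of even polynomials. Put $m=k+5$. After adding a small odd monomial of high degree, it suffices to approximate a polynomial $a_0\in\cP_m$ of odd degree. A relation among the $h_n$ persists when $a$ is restricted to a shorter interval starting at $0$, so we may assume that $T>\pi$.

Let $(a_1,\varphi_1)$ be given by Lemma \ref{hidden}. Let $v_1$ be the corresponding trace, with zeros $0=\tau_0<\tau_1<\dots<\tau_L<\nu$. We shall replace $\varphi_1$ by a trigonometric polynomial, at the cost of an arbitrarily small change of $a_1$ in $C^k$. All function spaces in the rest of the proof are real.

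\step{1}{A nonlinear equation.} Let $H=\{\varphi\in H^{k+4}(\T):\varphi(0)=\widehat\varphi(0)=0\}$. It contains $\varphi_1$, and the trigonometric polynomials in $H$ are dense in it. For $(a,\varphi)\in C^k[0,T]\times H$, define
\[
v=z_\xi(\cdot,0)=\sum_nin\,\widehat\varphi(n)h_n,\qquad w=z_{\xi\xi}(\cdot,0)=-\sum_nn^2\widehat\varphi(n)h_n .
\]
By \eqref{hn}, the map $(a,\varphi)\mapsto(v,w)\in C^{k+2}[0,T]^2$ is analytic. Also $v(0)=w(0)=0$.

Put $\omega(t)=\prod_{j=0}^L(t-\tau_j)$ and $Qy=(y-Iy)/\omega$, where $Iy$ is the Lagrange interpolant of $y$ at $\tau_0,\dots,\tau_L$. The operator $Q$ is bounded from $C^{i+1}$ to $C^i$ for every $i$. Define
\[
F:C^k\times H\to C^k\times\R^{2L},\qquad F(a,\varphi)=\bigl(Qw+aQv,\ (v(\tau_j),w(\tau_j))_{j=1}^L\bigr).
\]
If $F(a,\varphi)=0$, then $z_{tt}(\cdot,0)=w+av=\omega(Qw+aQv)=0$. Since $\varphi(0)=0$, this gives $z(\cdot,0)=0$.

At $(a_1,\varphi_1)$ we have $w=-a_1v_1$, so $F(a_1,\varphi_1)=0$. Denote by $\dot v,\dot w$ the derivatives of $v,w$ at this point in a direction $(\sigma,\psi)$. The first component of $DF(\sigma,\psi)$ is
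\[
\sigma Qv_1+Q\dot w+a_1Q\dot v .
\]
The function $Qv_1=v_1/\omega$ has no zero, and the last two terms are bounded in $C^{k+1}$ in terms of $(\sigma,\psi)$. Hence the partial derivative $D_aF$ is Fredholm. In particular, the range of $DF$ is closed.

\step{2}{The derivative $DF$ is onto.} We begin with an observation.
\begin{itemize}
\item[$(*)$] Let $y_1,y_2$ be smooth on $[0,\nu]$ and zero near $0$. Then there is $\psi\in H$ such that the direction $(0,\psi)$ gives $\dot v=y_1$ and $\dot w=y_2$ on $[0,\nu]$.
\end{itemize}
Indeed, solve $v_0''=y_2+a_1y_1$ with $v_0=0$ near $0$. Extend $v_0,y_1$ to smooth odd functions, and take the sidewise solution with data $(v_0,y_1)$. Since $\nu<\pi$, its initial velocity on $[-\nu,\nu]$ extends to an element $\psi$ of $H$. Finite speed of propagation gives $(*)$.

By $(*)$, the component of $DF$ in $\R^{2L}$ can be prescribed freely. It remains to show that the closed subspace $\mathcal R=\{y:(y,0)\in\operatorname{Ran}DF\}$ is all of $C^k$. When the component in $\R^{2L}$ is zero, the first component equals
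\[
(\sigma v_1+\dot w+a_1\dot v)/\omega .
\]
Let $G_n(\cdot,s)$ solve the equation in \eqref{mode} for $a=a_1$, with data $0,1$ at time $s$. For a direction $(\sigma,0)$, variation of constants gives
\begin{gather*}
(\dot w+a_1\dot v)(t)=\int_0^t\kappa(t,s)\sigma(s)\,ds,\\
\kappa(t,s)=\sum_nin\,(-n^2+ina_1(t))\,\widehat\varphi_1(n)G_n(t,s)h_n(s).
\end{gather*}
As in \eqref{hn}, the derivatives of $G_n$ of order $j$ are $O(|n|^{j-1})$. Thus $\kappa$ is of class $C^k$. Since $|h_n(s)|\le Cs$, we also have $|\kappa(t,s)|\le Cs$. We now exhibit three families of elements of $\mathcal R$.

First, let $y\in C^k$ vanish on $[0,\nu]$. Since $v_1\ne0$ on $[\nu,T]$, the Volterra equation
\[
v_1(t)\sigma(t)+\int_\nu^t\kappa(t,s)\sigma(s)\,ds=\omega(t)y(t),\qquad\nu\le t\le T,
\]
has a $C^k$ solution. Its derivatives of orders $0,\dots,k$ vanish at $\nu$, so we may extend it by zero. The direction $(\sigma,0)$ gives $\dot v=\dot w=0$ on $[0,\nu]$. Hence $y\in\mathcal R$.

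Second, let $y$ be smooth and zero near $0$. Applying $(*)$ with $y_1=0$ and $y_2=\omega y$, we obtain an element of $\mathcal R$ equal to $y$ on $[0,\nu]$. By the first case, $y\in\mathcal R$. Since $\mathcal R$ is closed, it contains every $C^k$ function whose derivatives of orders $0,\dots,k$ vanish at $0$.

Third, take $\sigma=t^j$ with $0\le j\le k$. Use $(*)$ to cancel the component in $\R^{2L}$, which does not change $\dot v,\dot w$ near $0$. Since $v_1=t$ there, we obtain an element of $\mathcal R$ of the form $t^j/\omega'(0)+O(t^{j+1})$. Linear combinations of these elements realize every Taylor polynomial of degree at most $k$ at $0$. Therefore $\mathcal R=C^k$.

\step{3}{Passage to finitely many modes.} The range of $D_aF$ is closed and of finite codimension. By Step (2) and density, there is a finite dimensional space $V\subset H$ of trigonometric polynomials such that $DF$ is onto when restricted to $C^k\times V$. This restriction has finite dimensional kernel, so it is an isomorphism on a closed complement of that kernel.

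Let $\varphi_2\in H$ be a trigonometric polynomial close to $\varphi_1$. The implicit function theorem gives $(\sigma,\psi)\in C^k\times V$ with
\[
F(a_1+\sigma,\varphi_2+\psi)=0,
\]
and $(\sigma,\psi)\to0$ as $\varphi_2\to\varphi_1$. Put $a=a_1+\sigma$ and $\varphi=\varphi_2+\psi$. Then $\varphi$ is a nonzero trigonometric polynomial of mean zero, and $\sum\widehat\varphi(n)h_n=z(\cdot,0)=0$ on $[0,T]$. Thus $b=a(T-\cdot)$ is blocking.

Finally, $a=-Qw/Qv$, and $Qv$ has no zero because it is close to $Qv_1$. If $a\in C^i$, then the finite sums $v,w$ belong to $C^{i+2}$, and so $a\in C^{i+1}$. Hence $a$ is smooth. The last assertion of the theorem follows from the case $k=0$ and Lemma \ref{block}.
\end{proof}

\begin{rem}
The constant force in Theorem \ref{main} cannot be replaced by an arbitrary second actuator. Let $\widehat\mu(n)=2^{-|n|}$, and let the range of $\B$ contain $\mu$ and $\mu'$. If $\ell$ annihilates all positions reachable from rest, then \eqref{dual} gives $z(t,0)=z_\xi(t,0)=0$ on $[0,T]$. Sidewise uniqueness shows that the analytic function $\varphi$ vanishes near $0$, so $\ell=0$. These two actuators therefore work for every continuous drift and every $T>0$.
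\end{rem}

\subsection{Linear control problem: sharpness of the time}
Define $P_a:L^2(\T)\to L^2(0,T)$ by $P_a\varphi=z_t(\cdot,0)$. Let $\cO_T$ be the set of drifts $b\in C([0,T];\R)$ for which $P_a$ is bounded below.

\begin{thm}\label{sharp}
Let $T\ge2\pi$. The set $\cO_T$ is open and contains no blocking drift. If $b\in\cO_T$ and the range of $\B$ contains a full profile, then \eqref{lin} is approximately controllable. The closure of $\cO_T$ contains all nonnegative and all nonpositive continuous drifts. If $T\ge3\pi$, then $\cO_T$ is dense in $C([0,T];\R)$.
\end{thm}

\begin{proof}
We identify $b$ with $a$. D'Alembert's formula gives
\begin{align*}
z_\xi(t,\xi)&=\tfrac12[\varphi(\xi+t)-\varphi(\xi-t)]+\tfrac12\int_0^ta(s)[z_\xi(s,\xi+t-s)-z_\xi(s,\xi-t+s)]\,ds,\\
P_a\varphi(t)&=\tfrac12[\varphi(t)+\varphi(-t)]+\tfrac12\int_0^ta(s)[z_\xi(s,t-s)+z_\xi(s,s-t)]\,ds .
\end{align*}
Iterating the first equation in $C([0,T];L^2(\T))$ shows that $P_a$ is bounded and depends holomorphically on $a\in C([0,T];\C)$. Hence $\cO_T$ is open. On $\cO_T$, the equation $z(\cdot,0)=0$ forces $\varphi=0$. This excludes blocking drifts and, by \eqref{dual}, gives the controllability statement.

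\step{1}{Small nonzero constants belong to $\cO_T$.} Let $\varphi_e,\varphi_o$ be the even and odd parts of $\varphi$. For a constant $c$, the formulas above give
\[
P_c\varphi=\varphi_e+\tfrac12ct\,\varphi_o+O(c^2)\|\varphi\|\quad\text{in }L^2(0,2\pi).
\]
The part of $\varphi_e+\frac12ct\varphi_o$ that is odd under $t\mapsto2\pi-t$ is $\frac12c\pi\varphi_o$. Thus the norm of $\varphi_e+\frac12ct\varphi_o$ controls $|c|\|\varphi_o\|$, and then also $\|\varphi_e\|$. It follows that $\|P_c\varphi\|\ge(C^{-1}|c|-Cc^2)\|\varphi\|$ for $|c|\le1$.

\step{2}{The principal part.} Put $P_a^0\varphi(t)=\frac12[e^{\beta(t)}\varphi(t)+e^{-\beta(t)}\varphi(-t)]$. By \eqref{riemann}, $P_a-P_a^0$ is compact for polynomial $a$. By continuity it is compact for all $a$.

For $0\le s\le\pi$, the values of $P_a^0\varphi$ at the times $s$, $2\pi-s$ and, if $T\ge3\pi$, $2\pi+s$ are linear forms in $(\varphi(s),\varphi(-s))$. The determinants of the first form with the other two are $\frac12\sinh D_1(s)$ and $-\frac12\sinh D_2(s)$, where
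\[
D_1(s)=\beta(s)+\beta(2\pi-s),\qquad D_2(s)=\beta(2\pi+s)-\beta(s).
\]
Let $D_a=D_1$ if $T<3\pi$, and $D_a=(D_1,D_2)$ if $T\ge3\pi$. Let $\mathcal N$ be the open set of drifts for which $D_a$ has no zero on $[0,\pi]$. For $a\in\mathcal N$, the operator $P_a^0$ is bounded below. So $P_a^*P_a$ is a compact perturbation of the invertible operator $(P_a^0)^*P_a^0$.

These operators depend analytically on the parameter along a segment in $\mathcal N$. By the analytic Fredholm theorem \cite[Theorem VI.14]{RS}, if $P_a^*P_a$ is invertible at one point of the segment, it is invertible at all but finitely many points. Since $\mathcal N$ is open, it follows that if one endpoint of a segment in $\mathcal N$ lies in $\overline{\cO_T}$, then so does the other. By Step (1), every drift joined to a nonzero constant by a polygonal path in $\mathcal N$ lies in $\overline{\cO_T}$. The strictly positive drifts form a convex subset of $\mathcal N$, and so do the strictly negative ones. This proves the statement about drifts of one sign.

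\step{3}{The case $T\ge3\pi$.} The linear map $a\mapsto D_a$ takes values in
\[
\mathcal Z=\{D\in C([0,\pi];\R^2):D_1(0)=D_2(0)\},
\]
and its range is dense. Indeed, given $D\in\mathcal Z$, put $\beta(s)=sD_1(\pi)/(2\pi)$ on $[0,\pi]$. The formulas for $D_1,D_2$ then define a continuous $\beta$ on $[0,3\pi]$, which we approximate by $C^1$ functions vanishing at $0$.

Let $a\in\mathcal N$. The functions $s\mapsto D_a(\lambda s)$, $0\le\lambda\le1$, form a path of nowhere vanishing elements of $\mathcal Z$. This path joins $D_a$ to the image of the nonzero constant drift $D_1(0)/\pi$. Approximate it by a polygonal path with the same endpoints and with vertices in the range, and lift the vertices. We obtain a polygonal path in $\mathcal N$ from $a$ to that constant. Thus $\mathcal N\subset\overline{\cO_T}$.

It remains to see that $\mathcal N$ is dense. For $0<s\le\pi$, the linear map $(\lambda_1,\lambda_2)\mapsto D_{\lambda_1+\lambda_2t}(s)$ has determinant $\pi s(4\pi-s)/2\ne0$. For any $a$, the pairs with $a+\lambda_1+\lambda_2t\notin\mathcal N$ therefore lie on a $C^1$ curve parametrized by $s$, or on a line corresponding to $s=0$. They form a null set in $\R^2$.
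\end{proof}

\begin{rem}
For $2\pi\le T<3\pi$, we do not decide whether $\cO_T$ is dense among the drifts that change sign. This is not needed for the sharpness of Theorem \ref{main}.
\end{rem}

\subsection{The semilinear impulsive system}
The next theorem transfers the preceding results to \eqref{imp}, with $T-s_N$ in place of $T$. Its second part uses a standard compactness argument, compare \cite{Se}.

\begin{thm}\label{semi}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] If \eqref{lin} is not approximately controllable on $[s_N,T]$, then \eqref{imp} is not approximately controllable, whatever $g$ and $h$ are.
\item[(ii)] If \eqref{lin} is approximately controllable on $[s_N,T]$ and $g=h=0$, then \eqref{imp} is approximately controllable.
\end{itemize}
\end{thm}

\begin{proof}
For (i), take $\ell\ne0$ annihilating the range of $\cS(T,t)\B$ for $s_N\le t\le T$. By \eqref{mild} and Assumption \ref{ass}, $\ell(x(T))$ is bounded over all controls and all mild solutions. Hence the reachable positions are not dense.

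For (ii), we construct the solution successively on the intervals $I=[s_i,t_{i+1}]$. Let $x^0$ denote the sum of the first two terms of \eqref{mild}, which is known from the earlier intervals. Let $\mathcal W$ be the closure in $C(I;\X)$ of the set of functions $\int_{s_i}^t\cS(t,s)G(s)\,ds$ with $\|G(s)\|_\X\le\gamma(s)$. These functions are uniformly Lipschitz in $\X$ and bounded in $W^{1,p}(\T)$. Thus $\mathcal W$ is compact and convex.

Given a continuous map $y\mapsto u_y$ from $\mathcal W$ to $L^2(I;\mathbb U)$, continue the trajectory by
\[
x^y(t)=x^0(t)+y(t)+\int_{s_i}^t\cS(t,s)\B u_y(s)\,ds .
\]
By dominated convergence, $y\mapsto\int_{s_i}^{\,\cdot}\cS(\cdot,s)f(s,x^y_s)\,ds$ is a continuous map of $\mathcal W$ into itself. Schauder's theorem gives a fixed point, and hence a mild solution on $I$.

For $i<N$, take $u_y=0$. For $i=N$, fix a target $x_T$ and $\varepsilon>0$. For each $y\in\mathcal W$, some control makes $\|x^y(T)-x_T\|_\X<\varepsilon$, and the same control works in a neighbourhood of $y$. A finite partition of unity on $\mathcal W$ gives a continuous choice $u_y$ for which this inequality holds for all $y$. In particular, it holds at the fixed point.
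\end{proof}

\section{Application}\label{app}

We return to the control operator suggested in \cite[Section 4]{ASMD}:
\[
\mathbb U=L^2(\T;\C),\qquad \B u(\xi)=\int_0^{2\pi}(1+\xi^2+\zeta^2)u(\zeta)\,d\zeta,\quad 0\le\xi<2\pi .
\]
Its range is $\operatorname{span}\{1,\mu\}$ with $\mu(\xi)=\xi^2$. The profile $\mu$ is full, since $\widehat\mu(0)=4\pi^2/3$ and $\widehat\mu(n)=2/n^2+2\pi i/n$ for $n\ne0$.

\begin{Ex}
Consider \eqref{imp} with this operator, under Assumption \ref{ass}, and combine Theorems \ref{main}, \ref{sharp} and \ref{semi}.
\begin{itemize}
\item If $T-s_N<2\pi$, the system fails to be approximately controllable for a set of smooth drifts that is dense in $C([0,T];\R)$. To obtain them, approximate a given drift on $[s_N,T]$ by a smooth drift that is blocking on that interval. Then extend it smoothly to $[0,T]$, keeping it uniformly close to the given drift.
\item If $T-s_N\ge2\pi$ and $g=h=0$, the system is approximately controllable for an open dense subset of the strictly positive continuous drifts, and likewise of the strictly negative ones.
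\item If $T-s_N\ge3\pi$ and $g=h=0$, it is approximately controllable for an open dense subset of $C([0,T];\R)$.
\end{itemize}
\end{Ex}

\begin{Ex}
Let $T\ge2\pi$ and $T-s_N<2\pi$. Since $\cO_T$ is open and nonempty, it contains one of the smooth drifts from the first item above. For this drift, \eqref{lin} is approximately controllable on $[0,T]$. By \cite[Lemma 3.2]{ASMD}, this is the resolvent hypothesis (H0) of that paper. The sine family is compact, and with $f=0$, $\rho_i=0$ and $g=h=0$ the other hypotheses of \cite[Theorem 3.3]{ASMD} hold as well. Nevertheless, \eqref{imp} is not approximately controllable. The hypothesis (H0) of that theorem must therefore be imposed on $[s_N,T]$, which is the interval on which its proof uses it.
\end{Ex}

\end{document}
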